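# CONDITIONAL EXTREMES AT TYPICAL POINTS: THE SHARP NUMBER OF NEAREST NEIGHBORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $M_{n,k}(x)$ be the largest response among the $k$ nearest neighbors of $x\in\mathbb R^d$ in an i.i.d. sample of size $n$. For $d=1$ and a twice differentiable model, Gangopadhyay showed that it behaves like the maximum of $k$ independent draws from the conditional law at $x$ when $k$ is of order $n^\alpha$, $1/2\le\alpha<2/3$. We assume only that the covariate has a density and that the conditional distribution functions are uniformly $\beta$-Hölder in the covariate. We prove that the Kolmogorov distance between the two maxima, averaged over $x$, tends to zero whenever $k=o(n^{\beta/(\beta+d)})$. This holds for every $\beta>0$, and no statistic achieves a larger exponent uniformly over the class. For $\beta>2$ and regularly varying $k$, we give a series test that is necessary and sufficient for almost everywhere convergence under all such laws. We also find the largest possible Hausdorff dimension of the exceptional set and, for positive Lipschitz densities, sharp error rates.

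Key words: nearest neighbor, conditional extremes, induced order statistics, exceptional set, Glaeser inequality.

## 1. INTRODUCTION AND FORMULATION OF THE PROBLEM

The responses of the nearest neighbors of a point are often treated as a sample from the conditional distribution at that point. We ask how many neighbors may be used before this becomes wrong for their maximum.

Let $(X_i,Z_i)$, $1\le i\le n$, be independent copies of $(X,Z)\in\mathbb R^d\times\mathbb R$. Write $\mu$ for the law of $X$, and fix a version $G(z\mid x)$ of the conditional distribution function of $Z$. For $1\le k<n$, let $M_{n,k}(x)$ be the largest $Z_i$ among the $k$ observations with the smallest Euclidean distances $|X_i-x|$. The quantity to be studied is

$$\Delta_{n,k}(x)=\sup_z\big|P(M_{n,k}(x)\le z)-G^k(z\mid x)\big| .$$

Theorem 1 of Gangopadhyay (1995) states that the difference inside the supremum tends to zero at a given point. There $d=1$, the model is twice differentiable in $x$, and $k$ is of order $n^\alpha$ with $1/2\le\alpha<2/3$.

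Other results approximate the whole vector of $k$ responses in Hellinger distance. Falk, Hüsler and Reiss (2010, Theorem 3.5.2) allow $k=o(n^{4/(4+d)})$ under a multiplicative expansion of the joint density, which excludes a moving end point. Bugni, Canay and Kim (2026) reach the order $n^{2/(2+d)}$ under differentiability in quadratic mean, and also treat Hölder-type conditions. Such bounds do not in general pass $n^{4/(4+d)}$, however smooth the model is, because averaging over a ball of radius $h$ ordinarily moves the conditional law by order $h^2$. Wider neighborhoods are allowed if one assumes that the tail changes little in *relative* terms, as Gardes, Girard and Lekina (2010) do for heavy tails.

We show that relative stability of the tail need not be assumed. At most points it follows from ordinary smoothness of order $\beta$, and the unmodified maximum then works for $k=o(n^{\beta/(\beta+d)})$. This exponent exceeds $2/(2+d)$ when $\beta>2$, exceeds $4/(4+d)$ when $\beta>4$, and tends to one as $\beta\to\infty$. Our conclusion concerns the maximum and not the whole vector. Beyond $k=o(n^{2/(2+d)})$ it also leaves out a set of points that depends on the law. Such a set is unavoidable, and we determine how large it can be.

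The proof rests on a covering bound for nonnegative smooth functions. For $\beta\le2$, relative stability holds everywhere, by the argument behind the inequality of Glaeser (1963). For $\beta>2$ it can fail, and Ray and Schmidt-Hieber (2017) restore it through an additional flatness condition. The closest analytic result is due to Colombini and Lerner (2003). For one nonnegative function $u$ of integer smoothness $\beta$, they show by a Calderón–Zygmund decomposition that $\nabla u^{1/\beta}$ is locally in $L^p$ for $p<\beta/(\beta-2)$. Ghisi and Gobbino (2013) treat functions of arbitrary sign and pass to higher dimensions by slicing. The same exponent, a stopping scale and slicing all appear below. However, the level $z$ that matters at $x$ varies with $x$, so we need one exceptional set for all the functions $1-G(z\mid\cdot)$ together. The new point is that this is possible without loss, because these functions are totally ordered.

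For $\beta>0$ put $m=\lceil\beta\rceil-1$ and $\gamma=\min(\beta,2)$. We write $\|u\|_\beta\le L$ on an open set if the partial derivatives of $u$ of orders $0,\dots,m$ are bounded there by $L$, and those of order $m$ are Hölder continuous with exponent $\beta-m$ and constant $L$. Fix an open set $U\subset\mathbb R^d$. Our assumptions are:

1. $X$ has a density $f$.

2. For some $\beta>0$ and $L<\infty$, $\|G(z\mid\cdot)\|_\beta\le L$ on $U$ for every $z$.

For error rates only, we add:

3. $f$ is positive and Lipschitz on $U$.

No continuity in $z$ and no domain of attraction is required. Let $B(x,t)$ denote the closed ball, and set

$$U_+=\Big\{x\in U:\ \liminf_{t\downarrow0}t^{-d}\mu(B(x,t))>0\Big\}.$$

This set contains $\mu$-almost every point of $U$, and every point of $U$ at which $f$ is continuous and positive. We write $|A|$ for the Lebesgue outer measure of a set $A$, and $\mathcal H^s$ for Hausdorff measure.

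## 2. ASYMPTOTIC DISTRIBUTION OF $M_{n,k}(x)$

Put

$$h=(k/n)^{1/d},\qquad \rho=h\,k^{1/\beta},$$

and write $h_n,\rho_n$ when $k=k_n$. Thus $\rho_n\to0$ exactly when $k_n=o(n^{\beta/(\beta+d)})$. The exceptional set of the sequence $(k_n)$ is

$$\mathcal E=\Big\{x\in U_+:\ \max_{k\le k_n}\Delta_{n,k}(x)\not\to0\Big\}.$$

**Theorem 1**

Let assumptions 1 and 2 hold.

(a) If $k_n=o(n^{\beta/(\beta+d)})$, then $\int_U\Delta_{n,k_n}\,d\mu\to0$.

(b) If $k_n=o(n^{\gamma/(\gamma+d)})$, then $\mathcal E$ is empty.

(c) Let $\beta>2$, let $k_n$ be regularly varying with index in $(0,1)$, and let $d-1<s\le d$. Then $\mathcal H^s(\mathcal E)=0$ provided that

$$\sum_n \frac1n\,h_n^{\,s-d}\,\rho_n^{\,\beta/(\beta-2)}<\infty. \tag{2.1}$$

The proof is in Section 3.

**Remark**

Smoothness is needed only near the right end point $Z_F(x)=\sup\{z:G(z\mid x)<1\}$. Suppose that the bound in assumption 2 holds just for $z_0\le z\le z_1$, where $z_1\le\infty$. Let $Z'=\max(Z,z_0)$ if $Z\le z_1$, and $Z'=z_1+1$ otherwise. Then $(X,Z')$ satisfies assumption 2 with constant $\max(L,1)$, and $\{Z'\le z\}=\{Z\le z\}$ for $z_0\le z\le z_1$. Let $\Delta'$ be the corresponding distance. At points with $z_0<Z_F(x)\le z_1$, monotonicity in $z$ gives

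$$\Delta_{n,k}(x)\le\Delta'_{n,k}(x)+G^k(z_0\mid x),$$

and the last term vanishes as $k\to\infty$. Hence part (b) with $d=1$ and $\beta=2$ contains Gangopadhyay's theorem, uniformly in $z$ and without derivatives of $f$.

**Corollary 1**

Let assumptions 1 and 2 hold with $\beta>2$. If $k_n=O(n^\alpha)$ with $2/(2+d)\le\alpha<\beta/(\beta+d)$, then

$$\dim_H\mathcal E\le d-1+\frac{(d+2)\alpha-2}{(1-\alpha)(\beta-2)}<d. \tag{2.2}$$

If assumption 2 holds for every $\beta$, with $L$ depending on $\beta$, then for all $x\in U_+$ outside one set of dimension at most $d-1$,

$$\max_{k\le n^\alpha}\Delta_{n,k}(x)\to0\quad\text{for every }\alpha<1 .$$

**Proof**

Enlarging $k_n$ enlarges $\mathcal E$, so we may take $k_n\sim Cn^\alpha$. Then (2.1) holds for every $s\le d$ that exceeds the middle expression in (2.2). For the last statement, let $\beta\to\infty$ and take the union of the exceptional sets over rational $\alpha$. Q.E.D.

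**Corollary 2**

Let assumptions 1 and 2 hold, and let $k=[bn^\alpha]$ with $b>0$ and $0<\alpha<\beta/(\beta+d)$. For $\mu$-almost every $x\in U$, the following is true for all constants $a_k>0$, $b_k$ and every nondegenerate distribution function $H$:

$$P\big(a_k(M_{n,k}(x)-b_k)\le z\big)\xrightarrow{w}H(z)\quad\text{if and only if}\quad G^k(b_k+z/a_k\mid x)\xrightarrow{w}H(z).$$

Any such $H$ is of one of the three extreme value types.

**Proof**

By Theorem 1(b) and Corollary 1, $\mu(\mathcal E)=0$. The equivalence holds on $U_+\setminus\mathcal E$ because $\Delta_{n,k}$ is a supremum over $z$. Since $k$ runs through all large integers, the extremal types theorem applies (Leadbetter, Lindgren and Rootzén, 1983, Theorem 1.4.2). Q.E.D.

The next theorem gives the size of the error. The order of its average changes at $\beta=4$.

**Theorem 2**

Let assumptions 1–3 hold and let $K\subset U$ be compact. There is a constant $C$, independent of $n,k,t$, such that $\Delta_{n,k}\le Ckh^\gamma$ on $K$ and, if $\beta>2$,

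$$\big|\{x\in K:\Delta_{n,k}(x)>t\}\big|\le C(\rho^2/t)^{\beta/(2\beta-4)},\qquad t>0. \tag{2.3}$$

Consequently, for $\rho\le1/2$,

$$\int_K\Delta_{n,k}(x)\,dx\le C\begin{cases}\rho^2,&2<\beta<4,\\ \rho^2\log(1/\rho),&\beta=4,\\ \rho^{\beta/(\beta-2)},&\beta>4.\end{cases} \tag{2.4}$$

For each $\beta>2$, a single distribution shows that these results are sharp.

**Theorem 3**

Let $\beta>2$, $U=(-1,2)^d$ and $K=[0,1]^d$. There is a law of $(X,Z)$ that has a joint density, satisfies assumptions 1–3, and has the following properties.

(a) Let $k_n$ and $s$ be as in Theorem 1(c), and let the series in (2.1) diverge. Then $\{x\in K:\Delta_{n,k_n}(x)\not\to0\}$ has infinite $\mathcal H^s$-measure if $s<d$, and contains almost all of $K$ if $s=d$.

(b) If $k_n$ is $o(n)$ but not $o(n^{2/(2+d)})$, then $\Delta_{n,k_n}(x)\not\to0$ at every $x\in K$ with first coordinate $x_1=0$.

(c) There are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $\rho^2\le t\le\min(1,kh^2)$,

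$$\big|\{x\in K:\Delta_{n,k}(x)\ge ct\}\big|\ge\tfrac13(\rho^2/t)^{\beta/(2\beta-4)} .$$

Parts (a) and (b) show that the dimension bound (2.2) is attained for $k_n=[n^\alpha]$. Integrating (c) over $t$ shows that (2.4) has the exact order for large $n$ when $k\ge n^{2/(2+d)}$ and $\rho\le1/2$.

Theorems 1(c) and 3(a) also locate the logarithmic boundary. For $\beta>2$ and

$$k_n\sim n^{\beta/(\beta+d)}(\log n)^{-a},$$

we have $\Delta_{n,k_n}\to0$ $\mu$-almost everywhere on $U$, for all laws satisfying assumptions 1 and 2, if and only if $a>d(\beta-2)/(\beta+d)$.

Replacing the maximum by another statistic cannot raise the exponent $\beta/(\beta+d)$.

**Theorem 4**

For every $\beta>0$ there is $L=L(d,\beta)$ with the following property. Let $k^{1+d/\beta}\ge2n$, and let $T(x)$ be any measurable real function of $x$, the sample and independent randomization. Then some law with $X$ uniform on $U=(0,1)^d$ satisfies assumption 2 with this $L$, and

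$$\int_U\sup_z\big|P(T(x)\le z)-G^k(z\mid x)\big|\,dx\ge0.03 .$$

**Example**

Let $X$ be uniform on $(-1,2)^d$. Let $Z$ be its first coordinate minus an independent gamma variable with shape $\beta$ and scale one. The gamma distribution function has finite norm $\|\cdot\|_\beta$, so assumptions 1–3 hold. The end point $Z_F(x)=x_1$ moves with $x$, so the multiplicative condition of Falk, Hüsler and Reiss fails. For $k$ as in Corollary 2 and almost every $x$,

$$P\Big(\big(k/\Gamma(\beta+1)\big)^{1/\beta}\big(M_{n,k}(x)-x_1\big)\le z\Big)\to\exp\{-(-z)^\beta\},\qquad z\le0 .$$

On the other hand, we check in Section 4 that for some $c>0$,

$$\Delta_{n,k}(x)\ge\tfrac13\big(1-e^{-c\rho^\beta}\big)\quad\text{for every }x\in[0,1]^d. \tag{2.5}$$

So the growth condition in Theorem 1(a) is necessary for every $\beta>0$, even within the Type III domain of attraction.

## 3. PROOF OF THEOREMS 1 AND 2

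Lemmas 1–3 are deterministic. They bound the set on which some tail probability changes by a large factor over a short distance. Lemmas 4 and 5 bound $\Delta_{n,k}$ off that set.

A *chain* is a family $\mathcal U$ of functions $u:\mathbb R^d\to[0,1]$ such that every member vanishes outside $B(0,D)$ and has $\|u\|_\beta\le L$, and any two members satisfy $u\le v$ everywhere or $v\le u$ everywhere. Write

$$S_u(x,t)=\max_{B(x,t)}u .$$

In Lemmas 1–3, constants depend only on $d,\beta,L,D$ unless indicated. The letters $c,C$ denote positive constants that may change between occurrences.

**Lemma 1**

Let $u\ge0$ and $\|u\|_\beta\le L$ on $\mathbb R^d$. Let $t>0$ and $N=S_u(x,t)+t^\beta$.

(a) For $0\le j\le m$ and $y,y'\in B(x,t)$,

$$|\nabla^ju(y)|\le CNt^{-j},\qquad|\nabla^ju(y)-\nabla^ju(y')|\le CNt^{-j}\big(|y-y'|/t\big)^{\min(1,\beta-j)}.$$

(b) There is a finite set $V$ of unit vectors, depending only on $d$ and $m$, such that

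$$S_u(x,t)\le C\Big(\max_{v\in V}\max_{|a|\le t}u(x+av)+t^\beta\Big).$$

(c) Let $d=1$. If $u\le p$ at $m+1$ points of $B(x,t)$ whose mutual distances are at least $t/b$, then $S_u(x,t)\le C_b(p+t^\beta)$, where $C_b$ depends also on $b$.

**Proof**

Let $Q$ be the Taylor polynomial of $u$ at $x$ of degree $m$. On $B(x,t)$ we have $|\nabla^j(u-Q)|\le Ct^{\beta-j}$ for $j\le m$. Rescale this ball to the unit ball. All norms on the polynomials of degree at most $m$ are equivalent, which gives the first bound in (a). The second follows from the first when $j<m$, and from the Hölder condition when $j=m$.

For (b), choose finitely many nonzero points of the unit ball such that no nonzero polynomial of degree at most $m$ vanishes at all of them. The maximum modulus over these points is a norm. Let $V$ consist of their directions.

For (c), apply Lagrange's interpolation formula to $Q$. Each basis polynomial is bounded by $(2b)^m$ on $B(x,t)$. Q.E.D.

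The next lemma is the main step.

**Lemma 2**

Let $d=1$ and $\beta>2$. There are constants $A_1$ and $C$ such that, for every chain $\mathcal U$ and all $r>0$ with $r^\beta\le p\le1$, the set

$$F=\{x:\ u(x)\le p\text{ and }S_u(x,r)>A_1p\text{ for some }u\in\mathcal U\}$$

satisfies $|F|\le C(r^\beta/p)^{1/(\beta-2)}$.

**Proof**

Put $\theta=\min(1,\beta-2)$ and $\ell=(p/r^2)^{1/(\beta-2)}$. Fix an integer $b\ge2$ so large that

$$\epsilon:=\frac{\log(2m)}{\log b}\le\frac{\theta}{2(\beta-2)}. \tag{3.1}$$

Let $A=\max(2,C_b)$ and $A_1=2A$. Note that $F\subset[-D-1,D+1]$.

Let $\mathcal X$ be a maximal subset of $F$ whose points are at least $3r$ apart. Then $|F|\le6r\,\#\mathcal X$. Since $r/\ell=(r^\beta/p)^{1/(\beta-2)}$, it suffices to prove that $\#\mathcal X\le C/\ell$. For each $x\in\mathcal X$, fix a function $u^x\in\mathcal U$ as in the definition of $F$.

*Step 1: a scale for each point.* Let $x\in\mathcal X$ and $u=u^x$. Define $\sigma=\sigma(x)$ as the least $t\in\{r,br,b^2r,\dots\}$ for which

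$$S_u(x,t)\le A(p+t^\beta). \tag{3.2}$$

As $u\le1$ and $r\le1$, we have $\sigma\le b$. If $\sigma^\beta\le p$, then (3.2) would give $S_u(x,r)\le A_1p$, which is false. Hence $\sigma^\beta>p$, so that $\sigma>r$ and $S_u(x,\sigma)\le2A\sigma^\beta$. By Lemma 1(a), for $y,y'\in B(x,\sigma)$,

$$|u''(y)|\le C\sigma^{\beta-2},\qquad|u''(y)-u''(y')|\le C\sigma^{\beta-2}\big(|y-y'|/\sigma\big)^\theta. \tag{3.3}$$

There is $a$ with $|a|\le r$ and $u(x+a)>4p$. Since $u\ge0$,

$$u(x+a)+u(x-a)-2u(x)>2p .$$

Thus $u''(\xi)>2p/r^2=2\ell^{\beta-2}$ at some $\xi\in B(x,r)$. The first bound in (3.3) now gives $\sigma\ge c\ell$. Put

$$w=c_1\,\sigma\,(\ell/\sigma)^{(\beta-2)/\theta}.$$

If the constant $c_1>0$ is small enough, then $w\le\sigma$, and the second bound in (3.3) gives

$$u''\ge p/r^2\quad\text{on }B(x,\sigma)\cap B(\xi,2w). \tag{3.4}$$

From now on fix a value $\sigma$, and let $\mathcal X_\sigma=\{x\in\mathcal X:\sigma(x)=\sigma\}$. The number $w$ is the same for all its points.

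*Step 2: distinct points of $\mathcal X_\sigma$ are more than $w$ apart.* Suppose that $x,y\in\mathcal X_\sigma$ and $3r\le|x-y|\le w$. Label them so that $u^x\le u^y$. Then $u^x\le p$ at both points, and (3.4) holds on the segment between them. Therefore

$$u^x\Big(\frac{x+y}2\Big)\le p-\frac p{r^2}\cdot\frac{|x-y|^2}8\le-\frac p8,$$

contrary to nonnegativity.

*Step 3: few subintervals are occupied.* Take a half-open interval of length $t\in\{r,br,\dots\}$ with $t<\sigma$, and divide it into $b$ equal half-open parts. We claim that at most $2m$ parts meet $\mathcal X_\sigma$.

Otherwise, using every second occupied part, we find $m+1$ points of $\mathcal X_\sigma$ in the interval with mutual distances at least $t/b$. Let $x$ be one of them whose function $u^x$ is smallest in the chain. Then $u^x\le p$ at all $m+1$ points. By Lemma 1(c), (3.2) holds for this $x$ and $t$. This contradicts $t<\sigma(x)$.

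*Step 4: counting.* Cover $F$ by at most $C/\sigma$ half-open intervals of length $\sigma/b$. Subdivide them $i$ times into $b$ parts, where $i\ge0$ is the least integer with $\sigma b^{-1-i}\le\max(w,r)$. Then $b^i\le\sigma/w$. Step 3 applies to every subdivision. By Step 2 and the $3r$-separation, each final interval contains at most one point of $\mathcal X_\sigma$. Using (3.1) and $\sigma\ge c\ell$, we obtain

$$\#\mathcal X_\sigma\le\frac C\sigma(2m)^i\le\frac C\sigma\Big(\frac\sigma w\Big)^\epsilon\le\frac C\sigma\Big(\frac\sigma\ell\Big)^{1/2}.$$

The values of $\sigma$ lie in a geometric sequence and are at least $c\ell$. Summing over them gives $\#\mathcal X\le C/\ell$. Q.E.D.

For a chain in any dimension, define the open set

$$\Omega(p,r;A)=\{x:\ S_u(x,r)>A(p+u(x))\text{ for some }u\in\mathcal U\}.$$

It grows with $r$ and shrinks as $p$ or $A$ increases.

**Lemma 3**

There are constants $A_2$ and $C$ such that $\Omega(p,r):=\Omega(p,r;A_2)$ has the following properties for $r>0$ and $0<p\le1$.

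(a) If $r^\gamma\le p$, it is empty.

(b) If $\beta>2$ and $r^\beta\le p$, it can be covered by at most $Cr^{-d}(r^\beta/p)^{1/(\beta-2)}$ balls of radius $r$. In particular, $|\Omega(p,r)|\le C(r^\beta/p)^{1/(\beta-2)}$.

**Proof**

Part (a) holds for all large $A_2$, because

$$u(x+y)\le u(x+y)+u(x-y)\le2u(x)+C|y|^\gamma .$$

For (b), we first bound the measure of $\Omega(p,r;A')$ for a large constant $A'\ge2$. The restrictions of $\mathcal U$ to a line form a one-dimensional chain, with constants that do not depend on the line. Let $A_1$ be the constant of Lemma 2 for these chains.

Suppose that $S_u(x,r)>A'(p+u(x))$. Let $p'$ be the least of $p,2p,4p,\dots$ that exceeds $u(x)$. Then $S_u(x,r)>A'p'/2$, and so $r^\beta\le p'\le1$. If $A'$ is large enough, Lemma 1(b) gives $v\in V$ with

$$u(x)<p',\qquad\max_{|a|\le r}u(x+av)>A_1p' .$$

For fixed $v$ and $p'$, the points at which these inequalities hold for some $u\in\mathcal U$ form an open subset of $B(0,D+1)$. Apply Lemma 2 on the lines parallel to $v$. By Fubini's theorem, this subset has measure at most $C(r^\beta/p')^{1/(\beta-2)}$. Summing over $v$ and $p'$,

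$$|\Omega(p,r;A')|\le C(r^\beta/p)^{1/(\beta-2)}. \tag{3.5}$$

Now take $A_2\ge4A'$. Let $x\in\Omega(p,r)$, and choose $u$ with $S:=S_u(x,r)>A_2(p+u(x))$. Since $r^\beta\le S$, Lemma 1(a) shows that $u$ has Lipschitz constant at most $C_2S/r$ on $B(x,r)$, for a constant $C_2\ge1$. Put $\delta=1/(4C_2A')$ and let $x'\in B(x,\delta r)$. Then

$$p+u(x')<S/A_2+C_2\delta S\le S/(2A').$$

If $y\in B(x,r)$ and $u(y)=S$, the point $x+(1-\delta)(y-x)$ lies in $B(x,r)\cap B(x',r)$, and $u\ge S/2$ there. Hence $x'\in\Omega(p,r;A')$.

Take a maximal $r$-separated subset of $\Omega(p,r)$. The balls of radius $\delta r$ about its points are disjoint and lie in $\Omega(p,r;A')$, so (3.5) bounds their number as required. The balls of radius $r$ about the same points cover $\Omega(p,r)$. Q.E.D.

**Lemma 4**

If $a,a'\in[0,1]$ and $|a'-a|\le\delta(a+1/k)$, then $|(1-a')^k-(1-a)^k|\le6\delta$.

**Proof**

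We may assume that $\delta\le1/2$. Every $y$ between $a$ and $a'$ is then at least $a/2-1/(2k)$, so

$$k(1-y)^{k-1}\le ke^{1-ky}\le ke^{3/2}e^{-ka/2}.$$

By the mean value theorem, the difference is at most $e^{3/2}\delta(1+ka)e^{-ka/2}\le2e\delta$. Q.E.D.

We return to the sample. Fix $x$, and let $R$ be the distance from $x$ to its $(k+1)$-th nearest neighbor. Given $R=t$, the responses of the $k$ nearest neighbors, listed in their original order, are i.i.d. with the law of $Z$ given $X\in B(x,t)$ (Kaufmann and Reiss, 1992). Spheres have $\mu$-measure zero by assumption 1, so ties play no role. Thus

$$P(M_{n,k}(x)\le z)=E\big[(1-\bar u_z(R))^k\big],\qquad\bar u_z(t)=P\big(Z>z\mid X\in B(x,t)\big). \tag{3.6}$$

Fix a compact set $K\subset U$. Choose $r_0\in(0,1]$ and a smooth function $\chi$ with values in $[0,1]$ and compact support in $U$, such that $\chi=1$ on $B(x,r_0)$ for every $x\in K$. The functions

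$$u_z=\chi\cdot\big(1-G(z\mid\cdot)\big),\qquad z\in\mathbb R,$$

decrease with $z$. By assumption 2 they form a chain, with a new value of $L$. From now on $\Omega(p,r)$ refers to this chain, and constants may depend on $K$ and on the law.

**Lemma 5**

Let $x\in K\cap U_+$, $0<r\le k^{-1/\beta}$ and $x\notin\Omega(1/k,r)$. Under assumptions 1 and 2,

$$\Delta_{n,k}(x)\le C(x)\,(h/r)^{\min(\beta,1)}, \tag{3.7}$$

where $C(x)$ does not depend on $n,k,r$. If in addition $\beta>2$ and assumption 3 holds, then

$$\Delta_{n,k}(x)\le C_3(h/r)^2, \tag{3.8}$$

where $C_3$ does not depend on $x$ either.

**Proof**

Replacing $r$ by $r_0r$ preserves the hypotheses and changes only the constants. So assume that $r\le r_0$.

Since $x\in U_+$, we have $\mu(B(x,t))\ge c(x)t^d$ for $t\le r_0$. The variable $\mu(B(x,R))$ is the $(k+1)$-th order statistic of $n$ uniform variables, and its second moment is at most $6(k/n)^2$. Jensen's inequality gives

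$$E\big[\min(R,r_0)^\nu\big]\le C(x)h^\nu,\qquad0<\nu\le2. \tag{3.9}$$

Under assumption 3 these constants are uniform over $K$.

For every $z$, the hypotheses give $S_{u_z}(x,r)+r^\beta\le C(u_z(x)+1/k)$. By Lemma 1(a) with $j=0$,

$$|\bar u_z(t)-u_z(x)|\le C\big(u_z(x)+1/k\big)(t/r)^\nu,\qquad0<t\le r, \tag{3.10}$$

with $\nu=\min(\beta,1)$.

Under assumption 3, the symmetry of the ball gives

$$\big|E\big(X-x\mid X\in B(x,t)\big)\big|\le Ct^2,\qquad0<t\le r_0. \tag{3.11}$$

If also $\beta>2$, expand $u_z$ to first order about $x$, and use Lemma 1(a) with $j=1,2$. The left side of (3.10) is then at most $C(u_z(x)+1/k)(t^2/r+t^2/r^2)$. So in this case (3.10) holds with $\nu=2$.

In either case, apply Lemma 4 in (3.6) on the event $\{R\le r\}$, and bound the difference by one elsewhere. This yields

$$\Delta_{n,k}(x)\le C\,E\big[\min(1,R/r)^\nu\big]\le Cr^{-\nu}E\big[\min(R,r_0)^\nu\big].$$

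Now use (3.9). Q.E.D.

**Proof of Theorem 1**

The set $U$ is an increasing union of countably many compact sets, and $\Delta_{n,k}\le1$. It is therefore enough to argue on $K$. By (3.7) and the monotonicity of $\Omega$, if $x\in K\cap U_+$, $r\le k_n^{-1/\beta}$ and $x\notin\Omega(1/k_n,r)$, then

$$\max_{k\le k_n}\Delta_{n,k}(x)\le C(x)(h_n/r)^{\min(\beta,1)}. \tag{3.12}$$

(a) Take $r_n=h_n\rho_n^{-1/2}$ and $\Omega_n=\Omega(1/k_n,r_n)$. Then $k_nr_n^\beta=\rho_n^{\beta/2}\to0$. Lemma 3 gives $|\Omega_n|\to0$, and so $\mu(\Omega_n)\to0$ by absolute continuity. Since $h_n/r_n\to0$, (3.12) shows that $\Delta_{n,k_n}1_{\Omega_n^c}\to0$ pointwise on $K\cap U_+$. Bounded convergence finishes the proof.

(b) Take $r=k_n^{-1/\gamma}$. By Lemma 3(a), $\Omega(1/k_n,r)$ is empty. The growth condition says that $h_n/r\to0$, so the bound (3.12) tends to zero at every point of $K\cap U_+$.

(c) Let $\kappa_i$ and $H_i$ be the maxima of $k_n$ and $h_n$ over $2^i\le n<2^{i+1}$. By regular variation, $k_n\asymp\kappa_i$ and $h_n\asymp H_i$ uniformly on these blocks. Hence (2.1) is equivalent to

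$$\sum_iH_i^{s-d}(\kappa_iH_i^\beta)^{1/(\beta-2)}<\infty. \tag{3.13}$$

In particular $\kappa_iH_i^\beta\to0$.

Fix a positive integer $J$. For large $i$, Lemma 3(b) covers $\Omega(1/\kappa_i,JH_i)$ by balls of radius $JH_i$. The sum of the $s$-th powers of their diameters is at most $C_J$ times the $i$-th term of (3.13). The tails of that series tend to zero, so

$$\mathcal N_J=\limsup_{i\to\infty}\,\Omega(1/\kappa_i,JH_i)$$

has $\mathcal H^s$-measure zero. If $x\in K\cap U_+$ lies outside $\mathcal N_J$, then (3.12) with $r=JH_i$ gives

$$\limsup_n\max_{k\le k_n}\Delta_{n,k}(x)\le C(x)J^{-\min(\beta,1)} .$$

Thus $\mathcal E\cap K\subset\bigcup_J\mathcal N_J$. Q.E.D.

**Proof of Theorem 2**

Taylor's formula and (3.11) give $|\bar u_z(t)-u_z(x)|\le C\min(t,r_0)^\gamma$ for all $t>0$ and $x\in K$. By (3.6) and (3.9), $\Delta_{n,k}(x)\le Ckh^\gamma$.

Let $\beta>2$. For $t<C_3\rho^2$, (2.3) is trivial because $K$ is bounded. Otherwise $r=h(C_3/t)^{1/2}$ is at most $k^{-1/\beta}$. By (3.8), the set in (2.3) lies in $\Omega(1/k,r)$. By Lemma 3(b), its measure is at most

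$$C(kr^\beta)^{1/(\beta-2)}\le C(\rho^2/t)^{\beta/(2\beta-4)} .$$

Integrating the smaller of this bound and $|K|$ over $0<t<1$ gives (2.4). Q.E.D.

## 4. PROOF OF THEOREMS 3 AND 4

Until the proof of Theorem 4, let $X$ be uniform on $(-1,2)^d$ and let $x\in K=[0,1]^d$. For $t\le1$ we have $\mu(B(x,t))=v_0t^d$, where $v_0=3^{-d}|B(0,1)|\le2/3$. Apply the inequalities of Markov and Hoeffding to the numbers of sample points in $B(x,h)$ and $B(x,1)$, respectively. They give

$$P(R>h)\ge\tfrac13\ \text{ for all }k,\qquad P(R>1)\le e^{-v_0^2n/2}\ \text{ for }k\le v_0n/2. \tag{4.1}$$

This already proves (2.5). In the Example, take $z=x_1$. Then $G^k(z\mid x)=1$, while $\bar u_z(t)\ge c\min(t,1)^\beta$ for all $t>0$. Now use (3.6) and the first bound in (4.1).

To construct the law of Theorem 3, put $g_{-1}=1$ and

$$g_j(x)=2^{-j\beta}\sin^2(2^j\pi x_1),\qquad j\ge0 .$$

Since $\sin^22y\le4\sin^2y$ and $\beta>2$, these functions decrease to zero. Set $G(j\mid x)=1-g_j(x)$ for integers $j\ge-1$. Interpolate linearly in $z$ between the integers, and put $G=0$ for $z<-1$. For each $x$ this is an absolutely continuous distribution function.

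Assumption 2 follows from an elementary fact, used with $\lambda=2^{-j}$. If $0<\lambda\le1$, then

$$\sup_{\mathbb R^d}|\nabla^iu|\le C\lambda^{\beta-i}\ \ (0\le i\le m+1)\quad\text{implies}\quad\|u\|_\beta\le C', \tag{4.2}$$

with $C'$ independent of $\lambda$. Indeed, the increment of $\nabla^mu$ over a distance $t$ is at most a constant times $\lambda^{\beta-m}\min(1,t/\lambda)\le t^{\beta-m}$.

Let $\langle y\rangle$ denote the distance from $y$ to the nearest integer.

**Lemma 6**

Let $k\le v_0n/2$ and $k^{-1/\beta}\le\lambda\le1$. Define $j\ge0$ by $2^{-j}\le\lambda<2^{1-j}$. If $x\in K$ and

$$\langle2^jx_1\rangle\le\tfrac16(k\lambda^\beta)^{-1/2}, \tag{4.3}$$

then, with $c>0$ depending only on $d$ and $\beta$,

$$\Delta_{n,k}(x)\ge c\min(1,k\lambda^{\beta-2}h^2)-2e^{-v_0^2n/2}.$$

**Proof**

We use the level $z=j$. By (4.3), $a:=g_j(x)\le\pi^2/(36k)\le1/(2k)$, so $(1-a)^k\ge1/2$. Also $\cos(2^{j+1}\pi x_1)\ge1/2$.

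Let $\phi$ be the characteristic function of one coordinate of a uniform point in the unit ball. This coordinate is symmetric and has a density, so $1-\phi(y)\ge c\min(1,y^2)$. For $t\le1$,

$$\delta(t):=\bar u_j(t)-a=\tfrac12\,2^{-j\beta}\cos(2^{j+1}\pi x_1)\big(1-\phi(2^{j+1}\pi t)\big)\ge c\lambda^\beta\min(1,t/\lambda)^2 .$$

Since $0\le1-a-\delta(t)\le(1-a)(1-\delta(t))$, it follows that

$$(1-a)^k-(1-\bar u_j(t))^k\ge\tfrac12\big(1-e^{-k\delta(t)}\big)\ge0,\qquad t\le1 .$$

As $k\lambda^\beta\ge1$, the left side is at least $c\min(1,k\lambda^{\beta-2}h^2)$ for $h<t\le1$. For $t>1$ it is at least $-1$. Take expectations at $t=R$, and use (3.6) and (4.1). Q.E.D.

For part (a) of Theorem 3 we use three published results.

(i) If $I_j\subset[0,1)$ are intervals with $\sum|I_j|=\infty$, then for almost every $y$ the fractional part of $2^jy$ lies in $I_j$ for infinitely many $j$ (Philipp, 1967).

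(ii) Let $0<\tau<1$, and let $B(y_i,r_i)$ be intervals with $r_i\to0$. If $\limsup B(y_i,r_i^\tau)$ has full Lebesgue measure in $\mathbb R$, then $\limsup B(y_i,r_i)$ has infinite $\mathcal H^\tau$-measure in every nondegenerate interval. This is the mass transference principle of Beresnevich and Velani (2006).

(iii) For $W\subset\mathbb R$ and $0<\tau\le1$, $\mathcal H^{\tau+d-1}(W\times[0,1]^{d-1})\ge c\,\mathcal H^\tau(W)$. This is the slicing inequality (Mattila, 1995, Theorem 7.7), applied to the projection on the last $d-1$ coordinates.

**Proof of Theorem 3**

(a) Put $\tau=s-d+1\in(0,1]$ and

$$\ell_n=(k_nh_n^2)^{-1/(\beta-2)},\qquad\eta_n=h_n/\ell_n=\rho_n^{\beta/(\beta-2)},\qquad\lambda_n=\max(\ell_n,k_n^{-1/\beta}).$$

Then

$$k_n\lambda_n^{\beta-2}h_n^2\ge1,\qquad(k_n\lambda_n^\beta)^{-1/2}=\min(1,\eta_n). \tag{4.4}$$

The $n$-th term in (2.1) equals $n^{-1}h_n^\tau/\ell_n$. Since $h_n$ has a negative index of regular variation, divergence forces the index of $\ell_n$ to be negative too.

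Let $n$ run only through sufficiently large powers of two. Then $\lambda_n\le1$, $k_n\le v_0n/2$, and $\lambda_{2n}/\lambda_n$ is bounded by a constant less than one. Let $j(n)$ be the integer that Lemma 6 attaches to $\lambda_n$. It tends to infinity and takes each value a bounded number of times. Define

$$\psi(j)=\tfrac16\max\{\min(1,\eta_n):\ j(n)=j\},$$

with $\psi(j)=0$ if there is no such $n$. Then

$$\sum_j2^{j(1-\tau)}\psi(j)^\tau\ge c\sum_{n=2^i}\lambda_n^{\tau-1}\min(1,\eta_n)^\tau=\infty. \tag{4.5}$$

To see the divergence, note that a term with $\eta_n>1$ is at least one. A term with $\eta_n\le1$ has $\lambda_n=\ell_n$ and equals $h_n^\tau/\ell_n$. The sum of $h_n^\tau/\ell_n$ over powers of two diverges, by regular variation and the divergence of the series in (2.1).

Let $W$ be the set of $y\in[0,1]$ such that $\langle2^jy\rangle\le\psi(j)$ for infinitely many $j$ with $\psi(j)>0$. By Lemma 6 and (4.4),

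$$\limsup_n\Delta_{n,k_n}(x)\ge c\quad\text{for all }x\in W\times[0,1]^{d-1}.$$

If $\tau=1$, then (4.5) and (i) show that $|W|=1$.

If $\tau<1$, consider the intervals with centers $a2^{-j}$ and radii $2^{-j}\psi(j)>0$, where $a$ is an integer and $|a|\le j2^j$. Their upper limit meets $[0,1]$ in $W$. Raising the radii to the power $\tau$ replaces $\psi(j)$ by $2^{j(1-\tau)}\psi(j)^\tau$. By (4.5) and (i), the upper limit of the enlarged intervals has full measure. Hence $\mathcal H^\tau(W)=\infty$ by (ii), and (iii) completes the proof.

(b) Apply Lemma 6 with $\lambda=1$. Condition (4.3) holds when $x_1=0$, and $k_nh_n^2$ does not tend to zero.

(c) Take $\lambda=(t/(kh^2))^{1/(\beta-2)}$. Then

$$k\lambda^{\beta-2}h^2=t,\qquad k\lambda^\beta=(t/\rho^2)^{\beta/(\beta-2)},$$

so $k^{-1/\beta}\le\lambda\le1$. Since $\rho\le1$, we have $k\le n^{\beta/(\beta+d)}\le v_0n/2$ for large $n$. The subset of $K$ on which (4.3) holds has measure $\frac13(\rho^2/t)^{\beta/(2\beta-4)}$. On this subset Lemma 6 gives $\Delta_{n,k}\ge ct-2e^{-v_0^2n/2}$. Because $t\ge\rho^2\ge n^{-2/d}$, this is at least $ct/2$ for large $n$. Q.E.D.

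**Proof of Theorem 4**

We use the standard hypercube argument of Assouad. Fix a smooth function $\varphi$ with values in $[0,1]$ and compact support in $(0,1)^d$, equal to one on a set of measure at least $1/2$. Let $N=\lceil k^{1/\beta}\rceil$. For an array $\omega$ of zeros and ones indexed by $a\in\{0,\dots,N-1\}^d$, let $Z\in\{0,1\}$ with

$$P_\omega(Z=1\mid X=x)=\frac1k\sum_a\omega_a\,\varphi(Nx-a).$$

Since $N^\beta\le2^\beta k$, (4.2) with $\lambda=1/N$ shows that all these laws satisfy assumption 2 with one constant $L(d,\beta)$.

Fix $x$ and $a$ with $\varphi(Nx-a)=1$, and change $\omega_a$ from zero to one. The law of the sample moves by at most $n/(kN^d)\le1/2$ in total variation. So $P_\omega(T(x)\le0)$ changes by at most $1/2$. But $G^k(0\mid x)$ changes by $1-(1-1/k)^k\ge1-e^{-1}$. The errors at $z=0$ under the two laws therefore add up to at least $1/2-e^{-1}$.

The points $x$ considered form a set of measure at least $1/2$. Hence the integrated error, averaged over $\omega$, is at least $\frac14(\frac12-e^{-1})>0.03$. Some $\omega$ attains at least this average. Q.E.D.
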